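\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Move}{\mathrm{Move}}

\begin{document}

\title{Contextual Pricing with Random Reserve Prices: Tight Regret Bounds Independent of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data broker who sells queries at posted prices must compensate the data owners for every sale, and this compensation acts as a reserve price. We determine how much such reserve prices help her learn. Regret is measured in net revenue, market values are noiseless and linear, features and weights lie in the unit ball of $\mathbb{R}^n$, and features may be chosen adaptively. Suppose that, given the past and the current features, a profitable query has margin at most $\mu$ with probability at least $\kappa\mu^\alpha$. For fixed $\alpha$ and $\kappa$, we prove that the minimax expected regret over $T$ rounds is $\Theta(\min\{T^{2/3},n^{(2+2\alpha)/(3+2\alpha)}\})$. For uniformly random reserve prices it is thus $\Theta(n^{4/5})$ at every horizon $T\ge n^{6/5}$, whereas arbitrary reserve prices force regret of order $n\log\log T$ at long horizons. The upper bound is attained by one randomized ellipsoid mechanism that knows neither $\alpha$ nor $\kappa$, takes $O(n^2\log T)$ operations per round, and has regret $O(n\log T)$ even if the assumption fails. Finally, for $n\ge2$ and any known lower bound $G(\mu)$ on that probability, we find the minimax regret up to constant factors and an additive $O(n\log n)$. It is bounded in $T$ if and only if $\int_0^1\log\log(4/G(\mu))\,d\mu$ is finite.
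\end{abstract}

\section{Introduction}

In a personal data market, a broker answers the queries of data consumers and pays the data owners for the privacy that each answer costs them~\cite{ghosh,li}. Niu et al.~\cite{niu} modeled her task as contextual pricing in which the total compensation for a query is its reserve price. They gave an ellipsoid mechanism with regret $O(n^2\log T)$ for $n$ features and $T$ rounds. They also proved that a reserve price cannot increase the regret of a single round, and their experiments showed that it can lower the cumulative regret. This leaves a basic question: can reserve prices change the \emph{rate} at which the broker learns to price?

Without reserve prices, the regret must grow with the horizon. It is $\Theta(\log\log T)$ for a single product~\cite{kl}, and $\Theta(n\log\log T)$ for long horizons in the contextual problem~\cite{lps}. The reason is that refining an estimate requires rejections, and each rejection costs a constant. But the goal stated in~\cite{niu} is to maximize prices minus compensations. Under this objective a rejection costs only the \emph{margin}, the market value minus the reserve price. Margins vary from query to query, so the broker can experiment when little is at stake.

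Three challenges stand between this observation and a tight bound. The first is that the broker controls neither when thin margins occur nor which features come with them. In all other rounds she must price safely, with a discount that tends to zero. For regret sublinear in $n$, she can afford fewer than one expensive rejection per dimension over the entire horizon.

The second challenge is that the reserve price censors the feedback exactly where she wants to experiment. If it exceeds the price she wishes to test, a rejection does not answer her question. She also does not know how often thin margins occur.

The third challenge is the lower bound. The usual construction repeats a one-dimensional instance along $n$ orthogonal directions, where a few cheap experiments settle a direction for good. We need hard queries that remain unrecognizable after many such experiments.

We address the first two challenges by adapting the randomized ellipsoid of Cosson et al.~\cite{trace}, which was designed for symmetric loss. We address the third with a transportation inequality. Throughout, values are noiseless and linear, and features and weights lie in the unit ball. Our contributions are as follows.

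$\bullet$ Suppose a profitable query has margin at most $\mu$ with conditional probability at least $\kappa\mu^\alpha$. Then one mechanism has expected net regret $O_\alpha((n^{1+\alpha}/\kappa)^{2/(3+2\alpha)})$ at every horizon, without knowing $\alpha$ or $\kappa$. For arbitrary reserve prices its regret is $O(\min\{T^{2/3},n\log T\})$ (Theorem~\ref{thm:upper}).

$\bullet$ For fixed $\alpha$ and $\kappa$, this is optimal in both $n$ and $T$ against adaptively chosen features (Theorem~\ref{thm:lower}). With independent uniform reserve prices, the minimax regret is $\Theta(\min\{T^{2/3},n^{4/5}\})$.

$\bullet$ For $n\ge2$ and any known lower bound on the frequency of thin margins, we determine the minimax regret up to constant factors and an additive $O(n\log n)$. This gives an exact test for bounded regret (Theorem~\ref{thm:general}).

$\bullet$ The regret also stays bounded when the reserve price is a linear function of i.i.d.\ features, provided their density is bounded below near a break-even query and the values differ from the reserve prices (Theorem~\ref{thm:costplus}).

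Section~\ref{sec:overview} gives the model and the main ideas. Section~\ref{sec:design} presents the mechanism, its analysis, and the matching lower bound. Section~\ref{sec:ext} contains the extensions, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Technical Overview}\label{sec:overview}

\subsection{System Model}

An unknown weight vector $\theta^*\in\mathbb{R}^n$ with $\|\theta^*\|\le1$ is fixed before trading starts. The broker knows the horizon $T\ge2$. In round $t$, an adversary chooses a query with feature vector $x_t$, where $\|x_t\|\le1$. Its market value is $v_t=x_t^\top\theta^*$. The adversary then draws the reserve price $q_t\in[0,1]$ from a distribution of its choice. It knows $\theta^*$ and the whole past, but not the broker's future random choices.

The broker sees $(x_t,q_t)$ and posts a price $p_t\ge q_t$. She learns only whether $p_t\le v_t$. If so, she receives $p_t$ and pays $q_t$ to the data owners.

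\subsection{Problem Formulation}

We call $v_t-q_t$ the \emph{margin}, and call a query \emph{profitable} if its margin is nonnegative. The \emph{net regret} of round $t$ is
\begin{equation*}
R_t=(v_t-q_t)^+-(p_t-q_t)\mathbf{1}\{p_t\le v_t\}.
\end{equation*}
Thus $0\le R_t\le(v_t-q_t)^+\le1$, and $R_t=v_t-p_t$ after a sale. With $q_t\equiv0$ this is the usual pricing regret. The formal regret in~\cite{niu} differs in one respect: it charges $v_t$, rather than $v_t-q_t$, for a lost profitable sale. We call it the \emph{gross regret} and use it only in Section~\ref{sec:gross}.

\begin{definition}
Let $G:[0,1]\to[0,1]$ be nondecreasing and right-continuous, with $G(1)=1$. The reserve prices have \emph{margin profile} $G$ if, for all $t$ and all $\mu\in[0,1]$,
\begin{equation*}
\Pr(0\le v_t-q_t\le\mu)\ge G(\mu)\Pr(v_t-q_t\ge0).
\end{equation*}
Both probabilities are conditional on everything determined before $q_t$ is drawn, including $\theta^*$ and $x_t$.
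\end{definition}

We write $G_{\kappa,\alpha}$ for the profile equal to $\kappa\mu^\alpha$ on $[0,1)$, where $0<\kappa\le1$ and $\alpha>0$. For example, if the conditional density of $q_t$ is at least $\kappa$ on $[0,1]$, the reserve prices have profile $G_{\kappa,1}$. The profile that vanishes on $[0,1)$ imposes no restriction.

Let $\Reg(n,T,G)$ be the minimax value of $\E\sum_tR_t$, over randomized mechanisms and over adversaries with profile $G$.

\subsection{Design Principles}

The following calculation is only a guide to the proofs. Suppose reserve prices are uniform and the broker normally prices $s$ below her estimate of the value. A margin below $\mu$ appears about once in $1/\mu$ rounds. Waiting for it and then experimenting costs about $s/\mu+\mu$, which is of order $\sqrt s$ at $\mu=\sqrt s$. This cost is summable as $s$ is repeatedly halved, so the horizon disappears.

In $n$ dimensions, each halving takes about $n$ experiments. Moreover, a discount $s$ can fail about $1/s^2$ times, as in the perceptron bound. Balancing $n\sqrt s$ against $1/s^2$ gives regret $n^{4/5}$.

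To realize this balance, we maintain an ellipsoid and a potential function. The potential assigns each query a weight $\Gamma$, which measures what one experiment in that direction is worth. The broker experiments when the estimated margin is a small fraction of $\Gamma$. An observable \emph{ledger} compares her discounts with her progress, and tells her when to restart with larger weights.

\section{Fundamental Design Under Linear Market Value Model}\label{sec:design}

\subsection{Ellipsoid Based Pricing Mechanism}

The mechanism runs in epochs, each with a \emph{budget} $B$. Epoch $j=0,1,\dots$ has $B=60\sqrt n\,2^j$, and is called \emph{regular}, as long as this number is below $T^{2/3}$. The next epoch is \emph{final} and has $B=T^{2/3}$.

Let $K=\lceil\frac32\log_2T\rceil$. For $0\le k\le K$, define
\begin{equation*}
u_k=\frac{4^{-k}}B,\qquad
\omega_k=\begin{cases}(k+1)^{-3},&k<K,\\(K+1)^{-1},&k=K.\end{cases}
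\end{equation*}
Note that $u_K\le T^{-3}$. An epoch starts with center $c=0$, shape matrix $A=I/B$, and ledger $L=0$. We now drop the round index. For a feature vector $x\ne0$, put
\begin{gather}
m=x^\top c,\qquad g=x^\top Ax,\qquad b=Ax/\sqrt g,\notag\\
\Gamma=\frac Bn\Big(B\|b\|^2+\sum_{k=0}^K\omega_k\,b^\top(A+u_kI)^{-1}b\Big),\label{eq:Gamma}
\end{gather}
and $\sigma=\sqrt{g\Gamma}$. For $y\in\mathbb{R}$ and $r>0$, the operation $\Move(y,r)$ performs
\begin{equation*}
c\leftarrow c+(y-m)b/\sqrt g,\qquad A\leftarrow A+(r-1)bb^\top.
\end{equation*}
It moves the estimate $m$ to $y$ and multiplies $g$ by $r$.

\medskip\noindent\textbf{Algorithm 1} (one round). If $x=0$, post $q$ and change nothing. Otherwise proceed as follows.
\begin{enumerate}
\item If the epoch is regular and $q\ge m-\Gamma/60$, the round is \emph{exploratory}. Let $y$ be the low or the high target of Table~\ref{tab}, each with probability $1/2$.
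\item Otherwise the round is \emph{conservative}. Let $y$ be the audit target with probability $\pi=\min\{\sqrt g,1/2\}$, and the safe target otherwise.
\item Post $p=\max\{q,y\}$.
\item If $p$ is rejected and $q>y$, change nothing. Otherwise follow Table~\ref{tab}, and add its entry $\ell$ (zero if none is listed) to $L$.
\item If the epoch is regular and $L\ge B$, start the next epoch.
\end{enumerate}

\begin{table}[t]
\caption{Updates. Here $\gamma=\min\{\Gamma/300,1\}$ and $\chi=\min\{\sqrt g,1\}\mathbf{1}\{g>T^{-2}\}$.}\label{tab}
\centering\scriptsize
\begin{tabular}{lll}
\toprule
Target $y$&Accepted&Rejected, $y\ge q$\\\midrule
low: $m-\sigma/2$&$\Move(m,\frac56)$, $\ell=-\gamma$&$\Move(y,1)$, $\ell=-\gamma$\\[2pt]
high: $m+\sigma/2$&$\Move(y,\frac54)$&no change\\[2pt]
safe: $m-2\sqrt g$&$\ell=\chi$&$\Move(y,1)$, $\ell=-\frac1{10}$\\[2pt]
audit: $m+2\sqrt g$&$\Move(y,1)$&no change\\\bottomrule
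\end{tabular}
\end{table}

We call $\ell^+=\max\{\ell,0\}$ the \emph{charge} of a round and $\ell^-=\max\{-\ell,0\}$ its \emph{credit}. Two facts are used repeatedly. If $q\le v$, the table is always consulted, and $p$ is accepted exactly when $y\le v$. If $q>v$, then $p$ is rejected, and the table is consulted only when $y\ge q>v$. In particular, charges occur only in profitable rounds.

\subsection{Performance Analysis}

\subsubsection{Time and Space Complexities}
The broker stores $c$, $A$, and the $K+1$ matrices $(A+u_kI)^{-1}$, which she updates by the Sherman--Morrison formula. A round therefore takes $O(n^2\log T)$ arithmetic operations, and the mechanism stores $O(n^2\log T)$ real numbers.

\subsubsection{Worst-Case Regret}
Within an epoch we use the nonnegative potential
\begin{align*}
\Phi={}&(\theta^*-c)^\top A^{-1}(\theta^*-c)\\
&+\frac Bn\Big(B\operatorname{tr}A+\sum_{k=0}^K\omega_k\ln\det(I+A/u_k)\Big).
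\end{align*}
Since $\sum_k\omega_k\ln(1+4^k)\le(\pi^2/6+1)\ln4<4$, an epoch starts with $\Phi\le6B$. (In this one formula, $\pi$ is the usual constant.)

Lemmas~\ref{lem:weight} and~\ref{lem:move} reduce each update to a scalar calculation. Lemmas~\ref{lem:explore} and~\ref{lem:conserve} show that the potential pays for all regret not recorded in the ledger. Lemma~\ref{lem:epochs} bounds the regret when credits outweigh charges, and Lemma~\ref{lem:thin} shows that thin margins earn credit.

\begin{lemma}\label{lem:weight}
We have $\Gamma\ge B^2g/n$, and $\Gamma\ge B\omega_k/(2n)$ whenever $g\ge u_k$. In a regular epoch, $\Gamma\ge3600g$.
\end{lemma}
\begin{proof}
Since $b^\top x=\sqrt g$ and $\|x\|\le1$, the Cauchy--Schwarz inequality gives $\|b\|^2\ge g$. It also gives
\begin{equation*}
b^\top(A+uI)^{-1}b\ge\frac{(b^\top x)^2}{x^\top(A+uI)x}\ge\frac g{g+u}.
\end{equation*}
Substitute these in~\eqref{eq:Gamma}. The last claim uses $B\ge60\sqrt n$.
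\end{proof}

\begin{lemma}\label{lem:move}
$\Move(y,r)$ keeps $A$ positive definite and changes $\Phi$ by at most
\begin{equation*}
\frac{(v-y)^2}{rg}-\frac{(v-m)^2}g+(r-1)\Gamma.
\end{equation*}
\end{lemma}
\begin{proof}
Let $a=A^{1/2}x/\sqrt g$, a unit vector. The new shape matrix is $A^{1/2}(I+(r-1)aa^\top)A^{1/2}$, which is positive definite. The move changes only the component of $A^{-1/2}(\theta^*-c)$ along $a$, from $(v-m)/\sqrt g$ to $(v-y)/\sqrt g$. Hence the quadratic part of $\Phi$ changes by exactly the first two terms.

The trace changes by $(r-1)\|b\|^2$. The $k$-th log-determinant changes by $\ln(1+(r-1)b^\top(A+u_kI)^{-1}b)$. Apply $\ln(1+s)\le s$ and~\eqref{eq:Gamma}.
\end{proof}

In the next two lemmas, expectations are over the broker's choice of target, given the past, $x$, and $q$. We write $\Phi'$ for the potential after the update, and $\epsilon=v-m$.

\begin{lemma}\label{lem:explore}
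In an exploratory round, $\E[R+\Phi'-\Phi]\le10\,\E\ell$.
\end{lemma}
\begin{proof}
Let $z=\epsilon/\sigma$. By Lemma~\ref{lem:move} and $\sigma^2=g\Gamma$, the three possible moves change $\Phi/\Gamma$ by at most
\begin{align*}
\Move(m-\sigma/2,1):&\quad z+\tfrac14,\\
\Move(m,\tfrac56):&\quad \tfrac15z^2-\tfrac16,\\
\Move(m+\sigma/2,\tfrac54):&\quad -\tfrac15z^2-\tfrac45z+\tfrac9{20}.
\end{align*}

Case 1 ($q>v$): Here $R=0$. Only the first move can occur, and then $z<-1/2$. It lowers $\Phi$ by at least $\Gamma/4$, while $10\ell\ge-\Gamma/30$. If it does not occur, nothing changes.

Case 2 ($q\le v$): Averaging over the two targets gives
\begin{equation*}
\frac{\E[\Phi'-\Phi]}\Gamma\le\begin{cases}
\frac12z+\frac18,&z<-\frac12,\\[1pt]
\frac1{10}z^2-\frac1{12},&-\frac12\le z<\frac12,\\[1pt]
-\frac25z+\frac{17}{120},&z\ge\frac12.
\end{cases}
\end{equation*}
Each expression is at most $-(1+|z|)/30$ on its range. Lemma~\ref{lem:weight} gives $\sigma\le\Gamma/60$, so
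\begin{equation}\label{eq:explorecost}
R\le v-q\le\sigma|z|+\Gamma/60\le\Gamma(1+|z|)/60.
\end{equation}
Thus $\E[R+\Phi'-\Phi]\le-\Gamma/60\le-5\gamma=10\,\E\ell$.
\end{proof}

\begin{lemma}\label{lem:conserve}
In a conservative round, $\E[R+\Phi'-\Phi]$ is at most $5\sqrt g$, and also at most $10\,\E\ell+5/T$.
\end{lemma}
\begin{proof}
Put $s=2\sqrt g$. By Lemma~\ref{lem:move}, a move after a rejected safe target or an accepted audit target lowers $\Phi$ by at least
\begin{equation*}
(2|\epsilon|s-s^2)/g\ge2|\epsilon|/\sqrt g\ge4,
\end{equation*}
because $|\epsilon|\ge s$ in both situations.

Case 1 ($q>v$): Here $R=0$. Either nothing changes, or $\Phi$ falls by at least $4$ and $10\ell=-1$.

Case 2 ($q\le v$, $\epsilon<-s$): The expectation is at most $1-4(1-\pi)\le-1\le10\,\E\ell$.

Case 3 ($q\le v$, $-s\le\epsilon<s$): No move occurs. The safe target loses at most $2s$, and the audit loses at most $1$. The expectation is at most $\min\{1,\pi+2s\}\le\min\{1,5\sqrt g\}$.

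Case 4 ($q\le v$, $\epsilon\ge s$): Both targets are accepted, and $R\le\min\{1,2\epsilon\}$. The expected drop of $\Phi$ is at least $2\epsilon$ if $\pi=\sqrt g$, and at least $2$ if $\pi=1/2$. The expectation is at most $0$.

In Cases 3 and 4, $10\,\E\ell=10(1-\pi)\chi\ge5\chi$. If $g>T^{-2}$, this is at least $\min\{1,5\sqrt g\}$. Otherwise $5\sqrt g\le5/T$.
\end{proof}

Call a budget $B$ \emph{sufficient} if $\E\ell^-\ge4\,\E\ell^+$ in every round of a regular epoch with that budget, conditionally on the history before the round.

\begin{lemma}\label{lem:epochs}
The expected regret of Algorithm 1 is $O(T^{2/3})$. If every budget $B\ge B^*$ is sufficient, it is also $O(B^*+\sqrt n)$.
\end{lemma}
\begin{proof}
Consider a regular epoch. By Lemmas~\ref{lem:explore} and~\ref{lem:conserve}, the regret of its first $i$ rounds plus $\Phi-10L-5i/T$ is a supermartingale. It starts at no more than $6B$. When the epoch or the horizon ends, $\Phi\ge0$ and $L\le B+1$. By optional stopping, the expected regret of the epoch is at most $16B+15\le17B$.

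In the final epoch, $A$ remains $I/B$. Only the quadratic part of $\Phi$ changes, and it starts at no more than $B$. By Lemma~\ref{lem:conserve}, the expected regret is at most $B+5T/\sqrt B=6B$. The budgets of all epochs sum to at most $3T^{2/3}$, which proves the first claim.

For $|\ell|\le1$ we have $e^\ell\le1+2\ell^+-\ell^-/2$. So $e^L$ is a supermartingale in an epoch with sufficient budget, and $L$ reaches $B$ with probability at most $e^{-B}\le1/4$. Budgets at most double from one epoch to the next, so the expected costs beyond $B^*$ form a convergent geometric series.
\end{proof}

\begin{lemma}\label{lem:thin}
Consider a round of a regular epoch. If $2\sqrt g\le\Gamma/120$ and $0\le v-q\le\mu\le\min\{1,\Gamma/120\}$, then there is no charge, and the expected credit is at least $\mu/20$. Moreover, no round with $\Gamma\ge120$ has a charge.
\end{lemma}
\begin{proof}
If the round is exploratory, it has no charge, and its expected credit is $\gamma/2\ge\mu/5$. Otherwise $q<m-\Gamma/60$, so
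\begin{equation*}
q\le v<m-\Gamma/120\le m-2\sqrt g.
\end{equation*}
The safe target is then rejected, and the expected credit is $(1-\pi)/10\ge1/20$.

If $\Gamma\ge120$, Lemma~\ref{lem:weight} gives $\Gamma^2\ge120\cdot3600g$, so $2\sqrt g\le\Gamma/120$. The first part then applies with $\mu=1$ to every profitable round.
\end{proof}

\begin{theorem}\label{thm:upper}
For arbitrary features and reserve prices, Algorithm 1 has expected net regret $O(\min\{T^{2/3},n\log T\})$. If the reserve prices have profile $G_{\kappa,\alpha}$, its expected net regret is also at most
\begin{equation*}
C_\alpha\,(n^{1+\alpha}/\kappa)^{2/(3+2\alpha)},
\end{equation*}
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}
\begin{proof}
A charge requires $g>T^{-2}\ge u_K$. If $B\ge240n(K+1)$, such a round has $\Gamma\ge120$ by Lemma~\ref{lem:weight}, so there is no charge. These budgets are sufficient, and Lemma~\ref{lem:epochs} gives the first claim.

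For the second claim, condition on the past and on $x$. We may assume that $g>T^{-2}$ and $\mu:=\Gamma/120<1$, since otherwise there is no charge. Let $P=\Pr(q\le v)$, so that $\E\ell^+\le P\sqrt g$. It is enough to show that
\begin{equation}\label{eq:suff}
\kappa\mu^{1+\alpha}\ge80\sqrt g.
\end{equation}
Indeed, \eqref{eq:suff} implies $2\sqrt g\le\mu$. Lemma~\ref{lem:thin} and the margin profile then give $\E\ell^-\ge P\kappa\mu^\alpha\cdot\mu/20\ge4P\sqrt g$.

Let $k$ be the smallest index with $g\ge u_k$. If $k\ge1$, then
\begin{equation*}
\sqrt g<2^{1-k}B^{-1/2},\qquad\mu\ge\frac B{240n(k+1)^3}.
\end{equation*}
If $k=0$, then $Bg\ge1$, so $\sqrt g\le(Bg)B^{-1/2}$ and $\mu\ge(Bg)B/(120n)$. In both cases, \eqref{eq:suff} holds as soon as
\begin{equation*}
\kappa B^{3/2+\alpha}\ge160\,(240n)^{1+\alpha}\max_{k\ge0}2^{-k}(k+1)^{3+3\alpha}.
\end{equation*}
The maximum is finite and depends only on $\alpha$. Lemma~\ref{lem:epochs} completes the proof.
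\end{proof}

\subsection{A Matching Lower Bound}

We split the coordinates into many blocks and force constant regret in each. A block contains at most one \emph{trap}, a query whose value is unusually low. The trap has exactly the same distribution as an ordinary query, given what the broker has seen. Such a trap exists as long as she knows only a small fraction of the bits of the block's weights. The tool is the following transportation inequality, in which $d_H$ is Hamming distance and divergence is measured in nats.

\begin{lemma}[Marton~\cite{marton}]\label{lem:marton}
For every distribution $\nu$ on $\{\pm1\}^d$, there is a coupling of $s\sim\nu$ with a uniform $\zeta\in\{\pm1\}^d$ such that $\E\,d_H(s,\zeta)\le\sqrt{d\,\mathrm{KL}(\nu\|\mathrm{unif})/2}$.
\end{lemma}

\emph{Reserve prices.} Fix $\delta\in(0,1/8]$. All values will lie in $[\frac12-\delta,U]$, where $U=\frac12+\delta$. In each round, draw an independent $Y\in[0,1]$ with $\Pr(Y\le y)=y^\alpha$. Set $q=U-Y$ if $Y\le U$, and $q=Y$ otherwise. There is one exception: if $\alpha<1$ and $Y\le2\delta$, set $q=v$. For $\alpha=1$, the reserve price is uniform on $[0,1]$.

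These reserve prices have profile $G_{1,\alpha}$. If $\mu\ge v$, every profitable query has margin at most $\mu$. If $\mu<v$ and $\alpha\ge1$, the margin lies in $[0,\mu]$ with probability $(U-v+\mu)^\alpha-(U-v)^\alpha\ge\mu^\alpha$. If $\mu<v$ and $\alpha<1$, it lies in $[0,\mu]$ whenever $Y\le\mu$.

Call a round \emph{costly} if $Y\in[3/8,1/2]$. This has probability $\beta=2^{-\alpha}-(3/8)^\alpha>0$. In a costly round, $q$ depends only on $Y$, and the margin is at least $1/8$.

\emph{Parameters.} Let $\eta=(\beta/16)^2$ and $M=e^2\int_0^\infty\alpha y^{\alpha-1}e^{-y}dy$. For an integer $d$, put
\begin{equation*}
\tau=\Big\lfloor\frac{\eta d^{1+\alpha}}{2M}\Big\rfloor,\qquad\delta=\frac1\tau,\qquad N=\Big\lfloor\frac{\tau^2}4\Big\rfloor.
\end{equation*}
There is $d_0(\alpha)$ such that every $d\ge d_0(\alpha)$ satisfies
\begin{equation}\label{eq:large}
\begin{gathered}
\delta\le1/d\le1/8,\qquad e^{-d/32}\le\beta/4,\\
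\tau(2\delta)^\alpha\ln(d+1)\le\eta d/2.
\end{gathered}
\end{equation}
For the last inequality, note that $\tau\delta^\alpha=O_\alpha(d^{1-\alpha^2})$.

\emph{Weights and features.} Use one common coordinate, with unit vector $e_0$ and weight $1/\sqrt2$, and $N$ blocks of $d$ coordinates. Each block has weights $\sqrt2\,\delta s/\sqrt d$, for its own independent uniform $s\in\{\pm1\}^d$. Then $\|\theta^*\|^2=\frac12+2N\delta^2\le1$.

The blocks are played one after another, for $\tau$ rounds each. A query is $x=(e_0+\xi/\sqrt d)/\sqrt2$, where $\xi\in\{\pm1\}^d$ occupies the current block. Its value is
\begin{equation*}
v=\tfrac12+\delta\,s^\top\xi/d.
\end{equation*}
The record $Z_t$ of round $t$ of a block consists of $\xi_t$, $Y_t$, the consumer's response, and also $v_t$ if $Y_t\le2\delta$.

For each block, draw $t^*$ uniformly from $\{1,\dots,2\tau\}$. In rounds $t\ne t^*$, the vector $\xi_t$ is uniform and independent of the past. In round $t^*$, if $t^*\le\tau$, let $\nu$ be the uniform distribution on the sign vectors consistent with the block's records and posted prices so far. Take a coupling of $\nu$ with the uniform distribution that minimizes the expected Hamming distance. Draw $\zeta$ from this coupling conditionally on the true $s$, and set $\xi_{t^*}=-\zeta$. This query is the trap.

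\begin{lemma}\label{lem:block}
If $d\ge d_0(\alpha)$, every mechanism has expected regret at least $\eta/2$ in each block.
\end{lemma}
\begin{proof}
Condition on the broker's random choices and on all earlier blocks. She is now deterministic, and $s$ is still uniform. Let $P_0$ be the law of the block when no trap is inserted, and let $R^0$ be its expected regret under $P_0$. Round $t\le\tau$ precedes $t^*$ with probability at least $1/2$, and it then has its law under $P_0$. So we are done if $R^0\ge\eta$. Assume $R^0<\eta$.

\emph{Step 1: the broker learns little.} We bound the mutual information $I=I(s;Z_1,\dots,Z_\tau)$ under $P_0$. The pair $(\xi_t,Y_t)$ is independent of $(s,Z_{<t})$. So round $t$ contributes at most the entropy of the rest of $Z_t$, given $(Z_{<t},\xi_t,Y_t)$.

If $Y_t\le2\delta$, this entropy is at most $\ln(d+1)$, since $v_t$ takes $d+1$ values and determines the response. If $Y_t>U$, it is zero. Otherwise the margin is at least $D=Y_t-2\delta$. Let $\rho$ be the conditional probability of a rejection, so that the conditional expected regret is at least $\rho D$. The binary entropy of $\rho$ is at most $\lambda\rho+\ln(1+e^{-\lambda})$ for every $\lambda$. With $\lambda=dD$, it is at most $d\rho D+e^{-dD}$. Since $d\delta\le1$, we have $\E e^{-d(Y_t-2\delta)}\le Md^{-\alpha}$. Summing over rounds and using~\eqref{eq:large},
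\begin{equation*}
I\le dR^0+\tau Md^{-\alpha}+\tau(2\delta)^\alpha\ln(d+1)\le2\eta d.
\end{equation*}

\emph{Step 2: the trap is hidden and has a low value.} Condition on $t^*=t\le\tau$. Then $\nu$ is the conditional law of $s$ given $Z_{<t}$. Hence $\xi_t$ is uniform given $Z_{<t}$, and $(Z_{<t},\xi_t,Y_t)$ has the same law as under $P_0$.

The expectation of $\mathrm{KL}(\nu\|\mathrm{unif})$ is $I(s;Z_{<t})\le2\eta d$. Lemma~\ref{lem:marton} and Jensen's inequality give $\E\,d_H(s,\zeta)\le d\sqrt\eta=\beta d/16$. So $d_H(s,\zeta)\le d/4$ except with probability $\beta/4$, and in that case $v_t\le\frac12-\frac\delta2$.

\emph{Step 3: every price loses.} Let $a_t$ be the probability under $P_0$ that round $t$ is costly and $p_t>\frac12-\frac\delta2$. In a costly round, the price is a function of $(Z_{<t},\xi_t,Y_t)$. By Step 2, given $t^*=t$, the broker therefore loses a margin of at least $1/8$ with probability at least $a_t-\beta/4$.

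Under $P_0$, Hoeffding's inequality gives $v_t\ge\frac12-\frac\delta4$ except with probability $e^{-d/32}\le\beta/4$. So, given $t^*>t$, she underprices by at least $\delta/4$ with probability at least $\beta-a_t-\beta/4$. Since $\delta=1/\tau$, the expected regret of round $t$ is at least
\begin{equation*}
\frac{(a_t-\beta/4)^+}{16\tau}+\frac{(3\beta/4-a_t)^+}{8\tau}\ge\frac\beta{32\tau}.
\end{equation*}
The sum over $t$ is at least $\beta/32\ge\eta/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For fixed $\alpha>0$ and $0<\kappa\le1$, and for all $n\ge1$ and $T\ge2$,
\begin{equation*}
\Reg(n,T,G_{\kappa,\alpha})=\Theta\big(\min\{T^{2/3},\,n^{(2+2\alpha)/(3+2\alpha)}\}\big).
\end{equation*}
The lower bound uses adaptively chosen features. For $\alpha=1$, it holds with reserve prices that are i.i.d.\ uniform on $[0,1]$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take
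\begin{equation*}
d=\big\lfloor\min\{n^{1/(3+2\alpha)},\,T^{1/(3+3\alpha)}\}\big\rfloor.
\end{equation*}
If $d\ge d_0(\alpha)$, the construction uses $1+Nd\le d^{3+2\alpha}$ coordinates and $N\tau\le d^{3+3\alpha}$ rounds. Unused rounds get $x_t=0$ and a uniform reserve price. By Lemma~\ref{lem:block}, the expected regret is at least $N\eta/2=\Omega_\alpha(d^{2+2\alpha})$. This is an average over $\theta^*$, so it holds for some fixed $\theta^*$.

If $d<d_0(\alpha)$, a constant lower bound is enough. Use one query whose value is $3/8$ or $5/8$ with equal probability, and the reserve prices above with $\delta=1/8$. In a costly round, every price loses at least $1/8$ under one of the two values. The expected regret is at least $\beta/16$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{General Margin Profiles}

Thin margins can be far rarer than any power of $\mu$ and still remove the dependence on the horizon. For $j\ge0$, define
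\begin{equation*}
Q_j=\min\{\mu:G(\mu)\ge2^{-2^j}\},\qquad
\Lambda(T)=\!\!\sum_{j\le\log_2\log_2T}\!\!Q_j.
\end{equation*}

\begin{theorem}\label{thm:general}
There are absolute constants $c_1,c_2>0$ such that, for every profile $G$ and all $n,T\ge2$,
\begin{align*}
\Reg(n,T,G)&\ge c_1n\Lambda(T)-c_2n\log n,\\
\Reg(n,T,G)&\le c_2n\Lambda(T)+c_2n\log n.
\end{align*}
In particular, for fixed $n\ge2$, the minimax regret is bounded in $T$ if and only if $\int_0^1\log\log(4/G(\mu))\,d\mu<\infty$.
\end{theorem}

The proof is in the Appendix. Its mechanism knows $G$, and we make no claim about its running time. Unrestricted reserve prices have $Q_j=1$, which recovers the rate $n\log\log T$ of~\cite{lps}. If $G(\mu)=\exp(-\mu^{-a})$ near zero, the regret is bounded for every $a>0$. If $G(\mu)=\exp(-e^{1/\mu})$ near zero, it grows as $n\log\log\log T$.

\subsection{Reserve Prices Determined by the Features}

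In the linear-query experiments of~\cite{niu}, the reserve price is the sum of the features, so it is not random given $x_t$. Randomness in the features can take its place.

\begin{theorem}\label{thm:costplus}
Let $0<\kappa\le1$. Suppose that in every round, conditionally on $\theta^*$ and the past,
\begin{equation}\label{eq:spread}
\Pr\big(0\le v_t-q_t\le\mu,\ |a^\top x_t|\ge\kappa\mu\big)\ge\kappa\mu
\end{equation}
for all unit vectors $a$ and all $\mu\in(0,1]$. Then Algorithm 1 has expected net regret $O(n/\kappa^4)$.
\end{theorem}
\begin{proof}
We show that every $B\ge Cn/\kappa^4$ is sufficient, for a large absolute constant $C$. Let $\lambda$ be the largest eigenvalue of $A$, with unit eigenvector $a$. If $\lambda\le T^{-2}$, no charge is possible, so assume otherwise. By Lemmas~\ref{lem:weight} and~\ref{lem:thin}, a charge requires $g<120n/B^2$. Hence
\begin{equation*}
\ell^+\le w:=\min\{\sqrt\lambda,\,11\sqrt n/B\}.
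\end{equation*}
Since $B<T^{2/3}$, we have $1/T\le w\le11\kappa^4/C$.

Put $\mu=w^{1/4}$ and consider the event in~\eqref{eq:spread}. On this event,
\begin{equation*}
g\ge\lambda\kappa^2\mu^2\ge\kappa^2w^{5/2}\ge w^3\ge u_K.
\end{equation*}
Let $k$ be the smallest index with $g\ge u_k$, so that $\min\{g,1\}\le4^{1-k}$. For $C$ large, Lemma~\ref{lem:weight} gives
\begin{equation*}
\Gamma\ge\tfrac C2(k+1)^{-3}\ge240\min\{g,1\}^{1/12}.
\end{equation*}
Together with $\Gamma\ge3600g$, this yields $\Gamma\ge240\sqrt g$ and $\Gamma\ge120\mu$. Lemma~\ref{lem:thin} now applies, and
\begin{equation*}
\E\ell^-\ge\kappa\mu^2/20=\kappa\sqrt w/20\ge4w\ge4\,\E\ell^+.
\end{equation*}
Lemma~\ref{lem:epochs} completes the proof.
\end{proof}

For example, let $q_t=\vartheta^\top x_t$ with $\vartheta\ne\theta^*$. Suppose the features are i.i.d., with density bounded below on a ball whose center has margin zero. The slab where the margin lies in $[0,\mu]$ meets this ball in volume $\Omega(\mu)$. The slab $|a^\top x|<\kappa\mu$ meets it in volume $O(\kappa\mu)$, uniformly in $a$. So~\eqref{eq:spread} holds for some $\kappa>0$ that depends on $n$ and the instance, but not on $T$.

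\subsection{Gross Revenue}\label{sec:gross}

A simplified mechanism improves the noiseless $O(n^2\log T)$ bound of~\cite{niu} by a factor of $n$, in expectation and at the same cost per round.

\begin{corollary}
For arbitrary features and reserve prices, expected gross regret $O(n\log T)$ is attainable with $O(n^2)$ operations per round and $O(n^2)$ space.
\end{corollary}
\begin{proof}
Run a single regular epoch with $B=240n(K+1)$. Keep only the term $k=K$ in the sums defining $\Gamma$ and $\Phi$, and explore only if $g>T^{-2}$. Every round with $g>T^{-2}$ has $\Gamma\ge120$, so there are no charges.

Lemma~\ref{lem:conserve} used only three properties of the regret: $R\le1$, $R=0$ when $q>v$, and $R=v-p$ after a sale. The gross regret has all three. In Lemma~\ref{lem:explore}, replace~\eqref{eq:explorecost} by $R\le1\le\Gamma/60$. The expected regret is then at most $6B+5$.
\end{proof}

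\section{Related Work}\label{sec:related}

\subsection{Data Market Design}

Ghosh and Roth~\cite{ghosh} studied how to compensate owners for privacy loss, and Li et al.~\cite{li} tied such compensations to the prices of noisy linear queries. Niu et al.~\cite{niu} introduced the online model used here, including the distinction between exploratory and conservative prices. They observed that reserve prices shorten the cold start. Our results identify a different benefit, which persists at every horizon: reserve prices make some experiments nearly free.

\subsection{Contextual Dynamic Pricing}

The $\log\log T$ rate is due to Kleinberg and Leighton~\cite{kl}. For adversarial features, Cohen et al.~\cite{cohen} introduced ellipsoid pricing. After improvements in~\cite{lpv,ps}, Liu et al.~\cite{lps} obtained regret $O(n\log\log T+n\log n)$. Cosson et al.~\cite{bilateral} obtained the same rate for a broker's profit in bilateral trade with two-bit feedback, where the cost is also unknown. We know of no earlier bound on lost profit in noiseless contextual pricing that is independent of $T$. The upper bound in Theorem~\ref{thm:general} adds a margin test to the volume method of~\cite{lps}, and its lower bound adapts the phases of~\cite{kl}.

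The closest technique is that of Cosson et al.~\cite{trace}, who obtain $O(\sqrt n)$ regret for symmetric loss and for gains from trade. Three ingredients of Algorithm 1 come from their work: an ellipsoid that may expand and need not contain $\theta^*$, two random targets around the estimate, and a potential combining a quadratic form with a function of the shape matrix. Under their losses, a price close to the value is always cheap. Under ours, an arbitrarily small overestimate loses the whole margin. The multiscale weight, the updates under censoring, the conservative rounds, and the ledger address this difference.

Random audits are a standard device in apple tasting~\cite{apple}, and the $T^{2/3}$ branch of our upper bound is a routine perceptron-type argument.

\section{Conclusion}\label{sec:conclusion}

For noiseless linear values and net revenue, random reserve prices remove the $\log\log T$ growth of the regret and make its dependence on the dimension sublinear. We found the exact order for every power-law margin profile, attained it with one efficient mechanism, and characterized the profiles that permit bounded regret. Two questions remain open. The lower bound of Theorem~\ref{thm:lower} needs adaptive features, and the exponent may be smaller for a sequence fixed in advance. We have also not treated noise in the market values.

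\section*{Appendix: Proof of Theorem~\ref{thm:general}}

We have $\mu<Q_j$ exactly when $G(\mu)<2^{-2^j}$. Hence
\begin{equation*}
\sum_jQ_j=\int_0^1\#\{j:G(\mu)<2^{-2^j}\}\,d\mu.
\end{equation*}
The integrand is $\log_2\log_2(4/G(\mu))$ up to an additive constant. So the integral test follows from the two inequalities, which we now prove.

\subsection*{Upper Bound}

Let $\mathcal K$ be the closed convex set of weights in the unit ball $\mathbb B$ that satisfy all feedback so far, with weak inequalities. Let $[\underline p,\overline p]$ be the range of $x^\top\theta$ over $\mathcal K$, and let $W=\overline p-\underline p$. If $W\le1/T$, post $\max\{q,\underline p\}$. These rounds cost at most $1$ in total.

Otherwise the round has \emph{level} $i\ge0$, where $w_{i+1}<W\le w_i$ and $w_i=4\cdot2^{-2^i}$. Only levels $i\le\log_2\log_2T+2$ occur. Put
\begin{equation*}
\gamma_i=\tfrac14\,2^{-2^{i-2}},\quad r_i=\frac{\gamma_iw_{i+1}}{2n},\quad\mu_i=Q_{\max\{i-2,0\}}.
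\end{equation*}
Then $G(\mu_i)\ge\gamma_i$. If $q<\underline p-\mu_i$, post $\underline p$. Otherwise \emph{probe}: choose $y$ so that a fraction $\gamma_i$ of the volume of $\mathcal K+r_i\mathbb B$ satisfies $x^\top\theta\le y$, and post $\max\{q,y+r_i\}$.

Every posted price is at least $\underline p$, so a sale loses at most $w_i$. Only probes can lose a profitable sale, and such a loss is at most $w_i+\mu_i$.

Consider a profitable probe. If it is accepted, the new set $\mathcal K+r_i\mathbb B$ lies in $\{x^\top\theta\ge y\}$. Its volume is thus multiplied by at most $1-\gamma_i$. If it is rejected, the new set lies in $\{x^\top\theta\le y+2r_i\}$. For $\theta$ uniform on the old set, the density of $x^\top\theta$ is at most $n/W$. To see this, compare the set with the cones that join its largest section to its extreme points in direction $x$. So the volume is multiplied by at most $\gamma_i+2r_in/W\le2\gamma_i$.

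This volume never increases, and its logarithm can fall by at most
\begin{equation*}
V_i=n\ln(1+1/r_i)=O(n(2^i+\log n)).
\end{equation*}
Therefore level $i$ has at most $2V_i/\gamma_i$ profitable probes. At most $V_i/\ln(1/(2\gamma_i))=O(n+2^{-i}n\log n)$ of them are rejected.

The level is determined before $q$ is drawn, and a margin in $[0,\mu_i]$ triggers a probe. By the margin profile, the expected number of profitable rounds of level $i$ is at most $2V_i/\gamma_i^2$. The expected regret of level $i$ is thus at most
\begin{equation*}
2w_iV_i/\gamma_i^2+\mu_i\cdot O(n+2^{-i}n\log n).
\end{equation*}
Since $w_i/\gamma_i^2=64\cdot2^{-2^{i-1}}$ and $\sum_i\mu_i\le\Lambda(T)+2$, the total is $O(n\Lambda(T)+n\log n)$.

\subsection*{Lower Bound}

If $T<4n^2$, then $\Lambda(T)=O(\log n)$ and there is nothing to prove. Otherwise, now let $w_j=2^{-4^j}$. Let $j_0$ be the smallest index with $w_{j_0}\le1/(16n)$, and let $J$ be the largest with $2n/w_J\le T$.

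Use $n-1$ query types $(e_0+e_i)/\sqrt2$, with weight $1/\sqrt2$ on $e_0$. Choose their values independently and uniformly from $[\frac12,\frac12+w_{j_0})$, which keeps $\|\theta^*\|\le1$. The types are played one after another, each in phases $j=j_0,\dots,J$. Unused rounds get $x_t=0$. Fix a type with value $v$, and condition on the broker's random choices and on the earlier types.

At the start of phase $j$, the broker is told an interval $[u-w_j,u)$ containing $v$. It is divided into $w_j^{-3}$ cells of length $w_{j+1}$, and the cell of $v$ is announced when the phase ends. Put $\mu_j=\min\{Q_{2j+1},1/2\}$. If $\mu_j<2w_j$, the phase has no rounds. Otherwise the query is repeated $1/w_j$ times, or until the first rejection. The reserve price is $v$ with probability $w_j^2$, and $u-\mu_j$ otherwise. The margin always lies in $[0,\mu_j]$, and $G(\mu)<w_j^2$ for $\mu<\mu_j$. So the reserve prices have profile $G$.

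The \emph{reference prices} of the phase are the $1/w_j$ prices that the broker would post if every reserve price were $u-\mu_j$ and every price were accepted. Say that the phase \emph{fails} if a reserve price $v$ is drawn, or if the cell of $v$ contains a reference price.

Suppose no earlier phase failed. Then $v$ is uniform on the announced interval, because in a phase that does not fail, all values in the cell of $v$ produce the same responses. So the present phase fails with probability at most $w_j+w_j^2$. It follows that each phase starts without an earlier failure with probability at least $1/2$.

Consider such a phase with $\mu_j\ge2w_j$. With probability at least $1-w_j$, independently of $v$, all its reserve prices are $u-\mu_j$. On this event there are two cases.

Case 1 (some reference price exceeds the midpoint of the interval): With probability $1/2$, the value lies below the midpoint. A sale is then lost, at a margin of at least $\mu_j-w_j\ge\mu_j/2$.

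Case 2 (no reference price exceeds the midpoint): With probability $1/4$, the value lies in the top quarter. Each of the $1/w_j$ rounds then loses at least $w_j/4$, for a total of at least $1/4\ge\mu_j/2$.

In both cases the expected regret of the phase is at least $\mu_j/16$. Each type therefore contributes at least $\sum_{j=j_0}^J(\mu_j-2w_j)/32$. Now $\mu_j\ge(Q_{2j+1}+Q_{2j+2})/4$. Maximality of $J$ and $T\ge4n^2$ give $2J+3>\log_2\log_2T$. So each type contributes at least $\Lambda(T)/128-O(j_0+1)$. Since $j_0+1=O(\log n)$, summing over the $n-1$ types proves the lower bound. \hfill$\square$

\end{document}
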